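\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\regret}{\mathfrak{R}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{Online Q-REPS}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Regret Bound for Online Q-REPS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret bound of Neu and Olkhovskaya for \alg, an algorithm for linear Markov decision processes with known dynamics, adversarial rewards and bandit feedback. We give a short, self-contained proof of their theorem, with the same constants, the same range of parameters and the same allowance for optimization errors. The original analysis solves a constrained program by Lagrangian duality, bounds the regret of its exact solutions, and then measures how far the algorithm is from them. Our proof needs none of these steps. It bounds the regret of the policies actually played, using Jensen's inequality, one Bellman backup and Hoeffding's lemma.
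\end{abstract}

\section{Introduction}
A learner acts for $T$ episodes of length $H$ in a Markov decision process (MDP) whose dynamics it knows. An adversary picks a new reward function for every episode, and the learner sees rewards only along its own trajectory. The state space may be huge, but rewards and transitions are linear in $d$ known features. \citet{NO21} designed the algorithm \alg{} for this problem. In each episode it approximately minimizes a convex function of a few matrices and plays the resulting softmax policy. Their main theorem bounds its regret in terms of $d$, $H$, $T$, the optimization error and the relative entropy of the comparator.

The contribution of this paper is a simpler proof of that theorem. The proof in \cite{NO21} consists of a proposition and seven lemmas. It first identifies the objective as the Lagrangian dual of a regularized program over pairs of state-action distributions with equal feature covariances. It then bounds the regret of the exact solutions of that program in an auxiliary game. Finally it transfers the bound to the algorithm, through an identity for the suboptimality gap, the chain rule and data-processing inequality for relative entropy, and Pinsker's inequality. In our proof there is no constrained program, no exact solution and no optimality condition, so there is nothing to transfer.

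Online learning in MDPs with adversarial rewards goes back to \citet{EKM09}. \alg{} descends from the tabular method of \citet{ZN13} and from the Q-REPS method of \citet{BCKN21}, which is also the origin of the duality and error-propagation arguments just described. Later work on adversarial linear MDPs has concentrated on unknown dynamics \citep{LWL21,SKM23,LWZ24}, where \citet{LWZ26} recently obtained regret $\widetilde{\mathcal{O}}(d^5H^{9/2}\sqrt T)$ in polynomial time. These papers analyze other algorithms, and we know of no proof of the theorem other than the one in \cite{NO21}.

We keep the potential function of \cite{NO21}, the optimal value of the objective, and bound its increments in a new way. First we add the current reward estimate only with probability $\delta$. By Jensen's inequality, this costs no more than adding $\delta$ times a fixed quadratic function of the features. We then absorb this function into the learner's own Q-function by a Bellman backup. Optimizing over $\delta$ accounts for the optimization error. The remaining ingredients are known. Soft Bellman backups are standard in entropy-regularized control \citep{NJG17,GSP19}, and we treat exponential moments and uniform exploration as in the analysis of \textsc{Exp3} \citep{ACFS02}. The properties of the reward estimator are credited in Section~\ref{sec:analysis} and proved here in full.

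\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\preccurlyeq$ for the semidefinite order, and $[N]=\{1,\dots,N\}$. Operations on functions, and inequalities between them, are pointwise. Numbered statements of \cite{NO21} refer to its arXiv version.

\section{Preliminaries}\label{sec:prelim}
The action set $\A$ and the state set $\X$ are finite. The states are split into layers $\X_1=\{x_1\},\X_2,\dots,\X_H=\{x_H\}$. For $x\in\X_h$ with $h<H$, the transition law $P(\cdot|x,a)$ is supported on $\X_{h+1}$. The state $x_H$ is terminal, so actions are taken and rewards are earned in layers $1,\dots,H-1$. All state-action pairs below belong to these layers. For $W:\X\to\real$ we put $PW(x,a)=\sum_{x'}P(x'|x,a)W(x')$.

A policy $\pi$ generates a trajectory $(X_h,A_h)_h$ from $x_1$, and $\E_\pi$ denotes the corresponding expectation. Its \emph{occupancy measure} $\mu$ gives the probability $\mu(x,a)$ of visiting each pair. Thus $\mu$ is a probability distribution on each layer, and
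\[
\ip{\mu}{f}:=\sum_{x,a}\mu(x,a)f(x,a)=\E_\pi\sum_{h=1}^{H-1}f(X_h,A_h).
\]
Let $\pi_0$ be the uniform policy and $\mu_0$ its occupancy measure.

Before episode $t$, the adversary chooses a reward function $r_t$ with values in $[0,1]$, possibly depending on the past. The learner then generates a trajectory $(X_{t,h},A_{t,h})_h$, with occupancy measure $\mu_t$, and observes the rewards along it. We fix an arbitrary comparator policy $\pi^*$, with occupancy measure $\mu^*$, and study the expected regret
\[
\regret_T=\E\sum_{t=1}^T\ip{\mu^*-\mu_t}{r_t}.
\]
In particular, $\pi^*$ may be the policy that maximizes this quantity. The bounds involve its relative entropy and conditional relative entropy,
\[
D(\mu^*\|\mu_0)=\sum_{x,a}\mu^*(x,a)\log\frac{\mu^*(x,a)}{\mu_0(x,a)},
\qquad
D_C(\mu^*\|\mu_0)=\sum_{x,a}\mu^*(x,a)\log\frac{\pi^*(a|x)}{\pi_0(a|x)},
\]
which we abbreviate to $D$ and $D_C$. The MDP is linear in the sense of \citet{JYWJ20}:

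\begin{assumption}\label{ass:linear}
There are features $\varphi(x,a)\in\real^d$ and vectors $m(x'),\theta_{t,h}\in\real^d$ such that, for $x\in\X_h$ and $x'\in\X_{h+1}$,
\[
P(x'|x,a)=\varphi(x,a)^\top m(x'),\qquad r_t(x,a)=\varphi(x,a)^\top\theta_{t,h}.
\]
Moreover $\|\varphi(x,a)\|\le\sigma$, $\|\theta_{t,h}\|\le R$, and the first coordinate of $\varphi$ is identically $1$.
\end{assumption}

Let $\F$ be the vector space of functions that are quadratic in the features on each layer, that is, of the form $\varphi(x,a)^\top Z_h\varphi(x,a)$ for $x\in\X_h$, with $Z_1,\dots,Z_{H-1}\in\real^{d\times d}$. If $f$ is linear in $\varphi$ on each layer, then $f^2\in\F$, and also $f\in\F$ because the first feature is $1$. In particular, $\F$ contains the constants and the rewards, and
\begin{equation}\label{eq:closed}
PW\in\F\qquad\text{for every }W:\X\to\real.
\end{equation}

\section{Algorithm and main results}
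This section recalls the algorithm and the theorem of \citet{NO21}. The algorithm has parameters $\eta,\alpha,\beta>0$, $\gamma\in(0,1)$ and an integer $M\ge0$.

\subsection{The policy update rule}
For $Q\in\F$, define the soft value function and the softmax policy by $V_Q(x_H)=0$ and
\[
V_Q(x)=\frac1\alpha\log\sum_a\pi_0(a|x)e^{\alpha Q(x,a)},
\qquad
\pi_Q(a|x)=\pi_0(a|x)e^{\alpha(Q(x,a)-V_Q(x))}.
\]
For $y,Q\in\F$, let
\begin{equation}\label{eq:G}
\G(y,Q)=V_Q(x_1)+\frac1\eta\sum_{h=1}^{H-1}\log\sum_{x\in\X_h,\,a\in\A}\mu_0(x,a)\,e^{\eta(y+PV_Q-Q)(x,a)},
\qquad
\Psi(y)=\inf_{Q\in\F}\G(y,Q).
\end{equation}
Let $y_t=\sum_{s<t}\hr_s$ be the sum of the reward estimates defined below. Written in terms of the matrices $Z_h$ that represent $Q$, the function $\G(y_t,Q)$ is the objective $\G_t(Z)$ of \cite{NO21}. In episode $t$, \alg{} finds $Q_t\in\F$ with
\begin{equation}\label{eq:eps}
\G(y_t,Q_t)\le\Psi(y_t)+\varepsilon.
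\end{equation}
With probability $\gamma$ it follows $\pi_0$ for the whole episode, and otherwise it follows $\pi_{Q_t}$. Writing $u_t$ for the occupancy measure of $\pi_{Q_t}$, we have $\mu_t=(1-\gamma)u_t+\gamma\mu_0$.

\subsection{The reward estimator}
Rewards are estimated by Matrix Geometric Resampling \citep{NO20}. In episode $t$ the learner simulates $M$ further independent trajectories, each with the same law as the real one. For a layer $h$, let $\varphi^{(k)}$ be the feature vector of the $k$th simulated trajectory in that layer, and set
\[
B_k=\varphi^{(k)}(\varphi^{(k)})^\top,\qquad
C_k=(I-\beta B_1)\cdots(I-\beta B_k),\qquad
S_{t,h}=\beta\sum_{k=0}^MC_k,
\]
with $C_0=I$. The estimate on that layer is
\[
\hr_t(x,a)=\varphi(x,a)^\top\htheta_{t,h},
\qquad\text{where}\qquad
\htheta_{t,h}=S_{t,h}\,\varphi(X_{t,h},A_{t,h})\,r_t(X_{t,h},A_{t,h}).
\]
Both $\hr_t$ and $\hr_t^{\,2}$ belong to $\F$.

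\subsection{The regret bound}
The uniform policy is required to explore every direction of the feature space.

\begin{assumption}\label{ass:explore}
There is $\lmin>0$ such that $\E_{\pi_0}[\varphi(X_h,A_h)\varphi(X_h,A_h)^\top]\succcurlyeq\lmin I$ for all $h\in[H-1]$.
\end{assumption}

\begin{theorem}[Theorem~1 of \cite{NO21}]\label{thm:main}
Let Assumptions~\ref{ass:linear} and~\ref{ass:explore} hold, and let \eqref{eq:eps} hold for all $t$ with some $\varepsilon\ge0$. If $\gamma\in(0,1)$, $M\ge0$, $\alpha>0$, $0<\eta\le\frac{2}{(M+2)H}$ and $0<\beta\le\frac1{2\sigma^2}$, then
\[
\regret_T\le2T\sigma RH\,e^{-\gamma\beta\lmin M}+\gamma HT+\frac43\eta HdT+\frac{D}{\eta}+\frac{D_C}{\alpha}+\sqrt{\alpha\varepsilon}\,(M+2)HT.
\]
If the values $\beta=\frac1{2\sigma^2}$, $M=\bigl\lceil\frac{2\sigma^2\log(TH\sigma R)}{\gamma\lmin}\bigr\rceil$, $\eta=\alpha=\frac1{\sqrt{TdH}}$ and $\gamma=\frac1{\sqrt{TH}}$ satisfy these constraints, then for these values
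\[
\regret_T\le\sqrt{dHT}\,(2+D+D_C)+\sqrt{HT}+\sqrt\varepsilon\,T^{5/4}(Hd)^{1/4}+2.
\]
\end{theorem}

The proviso in the second part is also present in the original statement. Section~\ref{sec:discussion} shows that it fails for large $T$, and gives a tuning that is valid there.

\section{Analysis}\label{sec:analysis}
We state four lemmas and then combine them to prove Theorem~\ref{thm:main}. Their proofs are in Appendix~\ref{app:proofs}. The argument follows the potential $\Psi(y_t)$, which starts at $\Psi(0)\le\G(0,0)=0$. The first lemma compares the potential with the reward of the comparator, and shows in particular that it is finite.

\begin{lemma}\label{lem:lower}
For every $y\in\F$, we have $\Psi(y)\ge\ip{\mu^*}{y}-D/\eta-D_C/\alpha$.
\end{lemma}

The next two lemmas are the heart of the proof. One replaces a random increment of $y$ by a deterministic increment whose length we are free to choose.

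\begin{lemma}\label{lem:thin}
Let $y,f\in\F$, and let $\rho$ be a bounded random element of $\F$ with $\E e^{\eta\rho}\le1+\eta f$. Then, for every $\delta>0$,
\[
\E\Psi(y+\rho)-\Psi(y)\le\frac{\Psi(y+\delta f)-\Psi(y)}{\delta}.
\]
\end{lemma}

The other bounds the cost of a deterministic increment by its return under a softmax policy. It holds for every $Q$, optimal or not.

\begin{lemma}\label{lem:backup}
For all $y,g,Q\in\F$,
\[
\Psi(y+g)\le\G(y,Q)+\frac1\alpha\log\E_{\pi_Q}\exp\Bigl(\alpha\sum_{h=1}^{H-1}g(X_h,A_h)\Bigr).
\]
\end{lemma}

The last lemma gives the range, bias and second moment of the estimator. Let $\E_t$ denote expectation given everything determined before the trajectories of episode $t$ are drawn, including $r_t$ and $Q_t$. Put
\[
b=\sigma R\,e^{-\gamma\beta\lmin M},\qquad c=\beta\sigma^2(M+1).
\]

\begin{lemma}\label{lem:mgr}
If $\beta\le\frac1{2\sigma^2}$, then $|\hr_t|\le c$, $\;|\E_t\hr_t-r_t|\le b$, and $\ip{\mu_t}{\E_t\hr_t^{\,2}}\le\frac43dH$.
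\end{lemma}

Bounds of this kind appear in \cite{NO20,NO21,ZHCN23} and in Theorem~12 of \cite{Wei26}, and we claim no novelty for them. Our proof treats the range, the bias and the cross terms of the second moment as in \cite{NO21}. It ends with a telescoping sum familiar from stochastic gradient descent for least squares \citep{BM13}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constraints give $c\le(M+1)/2$ and $\eta c\le1/H\le 1$. Define
\[
w_t=r_t+\eta\,\E_t\hr_t^{\,2}\in\F,\qquad L=(H-1)(1+\eta c^2).
\]
By Lemma~\ref{lem:mgr} and the inequality $e^z\le1+z+z^2$ for $z\le1$, we have $\E_te^{\eta\hr_t}\le1+\eta(w_t+b)$. Also $w_t\ge0$, and the sum of $w_t$ along any trajectory lies in $[0,L]$.

Hoeffding's lemma \citep{Hoe63} states that $\log\E e^{sY}\le s\E Y+s^2L^2/8$ for any real $s$ and any random variable $Y\in[0,L]$. Together with \eqref{eq:eps} and Lemma~\ref{lem:backup}, applied with $Q=Q_t$ and $g=\delta(w_t+b)$, it gives
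\[
\Psi\bigl(y_t+\delta(w_t+b)\bigr)-\Psi(y_t)\le\varepsilon+\delta\bigl(\ip{u_t}{w_t}+Hb\bigr)+\frac{\alpha\delta^2L^2}{8}
\]
for every $\delta>0$. Lemma~\ref{lem:thin} with $\rho=\hr_t$ and $f=w_t+b$ now yields
\begin{equation}\label{eq:step}
\E_t\Psi(y_{t+1})-\Psi(y_t)
\le\ip{u_t}{w_t}+Hb+\inf_{\delta>0}\Bigl(\frac\varepsilon\delta+\frac{\alpha\delta L^2}{8}\Bigr)
=\ip{u_t}{w_t}+Hb+L\sqrt{\frac{\alpha\varepsilon}2}.
\end{equation}
Sum over $t$ and take expectations. Using $\Psi(y_1)\le0$, Lemma~\ref{lem:lower} at $y_{T+1}$, and $\E_t\hr_t\ge r_t-b$, we get
\[
\E\sum_{t=1}^T\ip{\mu^*}{r_t}\le\E\sum_{t=1}^T\ip{u_t}{w_t}+2THb+\frac D\eta+\frac{D_C}\alpha+TL\sqrt{\frac{\alpha\varepsilon}2}.
\]
Multiply this inequality by $1-\gamma$. The left side loses at most $\gamma HT$. On the right side all terms are nonnegative, and $(1-\gamma)u_t\le\mu_t$, so Lemma~\ref{lem:mgr} gives
\[
(1-\gamma)\ip{u_t}{w_t}\le\ip{\mu_t}{w_t}\le\ip{\mu_t}{r_t}+\tfrac43\eta dH.
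\]
Therefore
\begin{equation}\label{eq:final}
\regret_T\le2THb+\gamma HT+\frac43\eta HdT+\frac D\eta+\frac{D_C}\alpha+TL\sqrt{\frac{\alpha\varepsilon}2}.
\end{equation}
Since $\eta c\le1/H$, we have $L\le H-1+c\le(M+2)H/2\le1/\eta$, and the first claim follows. With the values in the second claim, $2THb\le2$, $\gamma HT=\sqrt{HT}$, and $\eta HdT=1/\eta=1/\alpha=\sqrt{dHT}$. The last term of \eqref{eq:final} is then at most $T\sqrt{\varepsilon/\eta}=\sqrt\varepsilon\,T^{5/4}(Hd)^{1/4}$, which proves the second claim.
\end{proof}

\section{Discussion}\label{sec:discussion}
Lemmas~\ref{lem:lower}--\ref{lem:backup} replace Proposition~1 and Lemmas~1, 4, 6 and~7 of \cite{NO21}, along with the change of measure in its Lemma~2. They also explain why the algorithm uses quadratic Q-functions: the backup must absorb the second moment $\E_t\hr_t^{\,2}$ as well as the reward. Linearity of the transitions is used only once, through \eqref{eq:closed}, to keep that backup in $\F$.

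The proof of Lemma~\ref{lem:mgr} avoids a step in the original variance calculation that is not valid in general. With $B=\varphi\varphi^\top$ and $\Sigma=\E B$, that calculation uses $\E[B\Sigma B]\preccurlyeq\sigma^2\Sigma^2$. Take $\varphi=(1,\pm s)$ with a fair sign, $0<s<1$ and $\sigma^2=1+s^2$. The lower right entries of the two sides are then $s^2+s^6$ and $s^4+s^6$, so the inequality fails. Lemma~\ref{lem:mgr} shows that the stated constant $4/3$ is nevertheless correct.

The tuning in the second part of Theorem~\ref{thm:main} needs a caveat. Taking traces in Assumption~\ref{ass:explore} gives $\sigma^2\ge d\lmin$. Once $TH\sigma R\ge e$, the prescribed $M$ is therefore at least $2d\sqrt{TH}$, whereas the constraint on $\eta$ requires $(M+2)H\le2\sqrt{dHT}$. So the second part holds as stated but does not apply for large $T$. A $\widetilde{\mathcal O}(\sqrt T)$ rate still follows from \eqref{eq:final}, whose derivation used the constraint on $\eta$ only through $\eta c\le1$. Let $\kappa=\sigma^2\log(TH\sigma R)/\lmin$, suppose that $TH\sigma R\ge e$ and $HT>4\kappa$, and take
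\[
\beta=\frac1{2\sigma^2},\qquad\eta=\alpha=\frac1{\sqrt{\kappa HT}},\qquad\gamma=2\kappa\eta,\qquad M=\lceil1/\eta\rceil.
\]
Then $\kappa\ge d$, $\gamma<1$, $\eta<\frac12$, $\eta c\le1$, $THb\le1$ and $L\le2H/\eta$. Hence
\[
\regret_T\le\sqrt{\kappa HT}\,(4+D+D_C)+2\sqrt\varepsilon\,HT(\kappa HT)^{1/4}+2.
\]
We leave open whether the algorithm admits such a bound with $d$ in place of $\sigma^2/\lmin$.

\appendix
\section{Omitted proofs}\label{app:proofs}

\subsection{The proof of Lemma~\ref{lem:lower}}
For probability vectors $p\ll q$ and any vector $z$, Jensen's inequality gives $\log\sum_iq_ie^{z_i}\ge\sum_ip_i\bigl(z_i-\log\frac{p_i}{q_i}\bigr)$. Fix $Q\in\F$. Applying this inequality in each layer of \eqref{eq:G}, with $p=\mu^*$ and $q=\mu_0$, we get\footnote{The statement in \cite{NO21} writes $\mu^*$ in $D$ and $u^*$ in $D_C$, and we take both to be the occupancy measure of the comparator. The measure in $D$ may also be any other family of distributions on the layers with the same second moments of $\varphi$. This step is unaffected, because $y+PV_Q-Q\in\F$.}
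\[
\G(y,Q)\ge V_Q(x_1)+\ip{\mu^*}{y+PV_Q-Q}-\frac D\eta.
\]
Applying it in each state, with $p=\pi^*(\cdot|x)$ and $q=\pi_0(\cdot|x)$, and using $V_Q(x_H)=0$, we get
\[
V_Q(x_1)+\ip{\mu^*}{PV_Q}=\E_{\pi^*}\sum_{h=1}^{H-1}V_Q(X_h)\ge\ip{\mu^*}{Q}-\frac{D_C}\alpha.
\]
Combine the two displays and take the infimum over $Q$. \qed

\subsection{The proof of Lemma~\ref{lem:thin}}
First let $\delta\le1$, and let $\xi$ be a Bernoulli variable with mean $\delta$, independent of $\rho$. Then
\[
\E e^{\eta\xi\rho}=1-\delta+\delta\,\E e^{\eta\rho}\le1+\eta\delta f\le e^{\eta\delta f}.
\]
For any fixed $Q\in\F$, Jensen's inequality moves the expectation inside the logarithms in \eqref{eq:G}, so
\[
(1-\delta)\Psi(y)+\delta\,\E\Psi(y+\rho)=\E\Psi(y+\xi\rho)\le\E\,\G(y+\xi\rho,Q)\le\G(y+\delta f,Q).
\]
Taking the infimum over $Q$ and rearranging proves the claim for $\delta\le1$.

Log-sum-exp is convex and nondecreasing in each argument. Hence $V_Q$ is convex in $Q$, the function $\G$ is jointly convex, and its partial infimum $\Psi$ is convex. The difference quotient in the lemma is therefore nondecreasing in $\delta$, which covers $\delta>1$. \qed

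\subsection{The proof of Lemma~\ref{lem:backup}}
Define $Q'$ one layer at a time, from layer $H-1$ back to layer $1$, by
\[
Q'=Q+g+PW,\qquad\text{where }W=V_{Q'}-V_Q.
\]
This is well defined because $W(x_H)=0$ and $PW$ on layer $h$ involves $W$ only on layer $h+1$. By \eqref{eq:closed}, $Q'\in\F$. By construction $(y+g)+PV_{Q'}-Q'=y+PV_Q-Q$, so the logarithmic terms in \eqref{eq:G} are unchanged and
\[
\Psi(y+g)\le\G(y+g,Q')=\G(y,Q)+W(x_1).
\]
For a nonterminal state $x$, the definitions of $V_{Q'}$ and $\pi_Q$, followed by Jensen's inequality, give
\[
e^{\alpha W(x)}=\sum_a\pi_Q(a|x)\,e^{\alpha(g+PW)(x,a)}
\le\sum_{a,x'}\pi_Q(a|x)P(x'|x,a)\,e^{\alpha g(x,a)}e^{\alpha W(x')}.
\]
Iterating from $x_1$ to $x_H$ yields $e^{\alpha W(x_1)}\le\E_{\pi_Q}\exp\bigl(\alpha\sum_{h=1}^{H-1}g(X_h,A_h)\bigr)$. \qed

\subsection{The proof of Lemma~\ref{lem:mgr}}
Fix $t$ and $h$, drop these indices, and write $\E$ for $\E_t$. Let $\varphi=\varphi(X_{t,h},A_{t,h})$, $B=\varphi\varphi^\top$ and $\Sigma=\E B$. The matrices $B,B_1,\dots,B_M$ are independent and identically distributed, and $\htheta=SB\theta$.

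\paragraph{Range.}
Each factor $I-\beta B_k$ has norm at most $1$, so $\|S\|\le\beta(M+1)$. Since rewards lie in $[0,1]$, we get $|\hr_t|\le\sigma^2\|S\|\le c$.

\paragraph{Bias.}
Since $\mu_t\ge\gamma\mu_0$, we have $0\preccurlyeq I-\beta\Sigma\preccurlyeq(1-\gamma\beta\lmin)I$. For $0\le k\le M$, independence and the geometric series give
\begin{equation}\label{eq:tail}
\E\Bigl[\beta\sum_{j=k}^MC_j\Sigma\Bigm|B_1,\dots,B_k\Bigr]=C_kJ_k,
\qquad\text{where }J_k=I-(I-\beta\Sigma)^{M+1-k}\preccurlyeq I.
\end{equation}
The case $k=0$ shows that $\E\htheta-\theta=-(I-\beta\Sigma)^{M+1}\theta$. Hence $|\E\hr_t-r_t|\le b$.

\paragraph{Second moment.}
The contribution of layer $h$ to $\ip{\mu_t}{\E\hr_t^{\,2}}$ is
\[
\E\bigl[\htheta^\top\Sigma\htheta\bigr]\le\E\bigl[\varphi^\top S^\top\Sigma S\varphi\bigr]=\E\tr(S^\top\Sigma S\Sigma).
\]
Let $N_k=C_k^\top\Sigma C_k\succcurlyeq0$. The quantity $\tr(C_k^\top\Sigma C_j\Sigma)$ is symmetric in $j$ and $k$, and is nonnegative when $j=k$. So, by \eqref{eq:tail},
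\[
\E\tr(S^\top\Sigma S\Sigma)\le2\beta^2\sum_{0\le k\le j\le M}\E\tr(C_k^\top\Sigma C_j\Sigma)
=2\beta\sum_{k=0}^M\E\tr(N_kJ_k)\le2\beta\sum_{k=0}^M\E\tr N_k.
\]
Define $C_{M+1}$ using one more independent factor. For each $k\le M$, the matrix $(I-\beta B)C_k$ is a product of $k+1$ independent copies of $I-\beta B$, so it has the same law as $C_{k+1}$. Also $(I-\beta B)^2=I-\beta(2-\beta\|\varphi\|^2)B\preccurlyeq I-\frac32\beta B$. Therefore
\[
\E\|C_{k+1}\|_F^2=\E\|(I-\beta B)C_k\|_F^2\le\E\|C_k\|_F^2-\tfrac32\beta\,\E\tr N_k.
\]
Telescoping from $\|C_0\|_F^2=d$ gives $2\beta\sum_{k=0}^M\E\tr N_k\le\frac43d$, and summing over the layers gives the claim.

Finally, multiplying the factors of $C_k$ in the opposite order replaces $S$ by $S^\top$. This changes none of $\|S\|$, $\E S$ and $\tr(S^\top\Sigma S\Sigma)$, so the lemma holds for either order. \qed

\end{document}
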